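\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Almost Convergence for a Class of\\ Memristor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a neural network (NN) whose interconnections are memristors, the weights change together with the neuron activations. Di Marco, Forti, Pancioni, Innocenti and Tesi studied a class of such NNs with ideal, strictly passive memristors and positive, irreducible interconnections. Under a dominance condition on the limiting memductances, they proved that weights and activations converge to an equilibrium point (EP) for almost all initial conditions. Their proof rests on Hirsch's theorem for cooperative irreducible systems and on Sard's lemma. This paper gives a short proof that needs neither. Beyond basic facts on ordinary differential equations, it uses only a sign argument, the inequality of arithmetic and geometric means, and the Fubini--Tonelli theorem. Under the same dominance condition, the proof also gives more: irreducibility can be dropped, the memductances may vanish, and convergence holds for every initial state of the memristors and almost all initial voltages.
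\end{abstract}

\section{Introduction}
\label{sect:intro}

A feedback neural network (NN) used as an associative memory delivers its answer by settling at one of its many equilibrium points (EPs). One therefore needs convergence theorems that allow for multiple EPs, such as those of Cohen and Grossberg \cite{CG83} and Hopfield \cite{Hop84}. Hirsch \cite{Hir89} distinguished three ways of running a NN: the activations move and the weights are frozen, the weights move and the activations are frozen, or both move at once. The classical theorems concern the first. The third, called \emph{weight-activation dynamics}, arises naturally in memristor NNs (MNNs), because the conductance of a memristor \cite{Chua71} is modified by the signal that it transmits.

Di Marco, Forti, Pancioni, Innocenti and Tesi \cite[Th.\ 1]{DFPIT} proved that the weight-activation dynamics of a class of MNNs converges for almost all initial conditions. They assume strictly passive memristors, positive and irreducible interconnections, and a dominance condition that keeps the solutions bounded. Their proof splits the state space into invariant manifolds and applies on each of them Hirsch's theorem for cooperative irreducible systems \cite{Hir85}. Sard's lemma then shows that the EPs are isolated on almost every manifold, and a change of variables brings the conclusion back to the full state space. Most of the difficulty lies in Hirsch's theorem, which depends on the order structure of the limit sets of strongly monotone flows.

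The goal of this paper is to prove the same theorem without that theory. The idea is to add the same number $s$ to all the initial voltages and to consider the derivative $w$ of the fluxes with respect to $s$. The fluxes increase with $s$ and remain bounded, so $w$ is bounded on average over $s$, uniformly in time. On the other hand, $w$ and the vector $v$ of activations satisfy
\[
\dot w=A(t)w+\one, \qquad \dot v=A(t)v,
\]
with the same matrix $A(t)$, whose off-diagonal entries are nonnegative. A comparison of the two equations shows that $v$ is integrable in time for almost every $s$, and convergence follows. Irreducibility is never used, so the result (Theorem\ \ref{th:main}) holds for any interconnection graph, as long as the dominance condition is met. Earlier work and the origin of the ingredients are discussed in Sect.\ \ref{sect:disc}.

\subsection{Preliminaries}
\label{sect:prel}

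We write $\one=(1,\dots,1)^\top\in\R^n$ and $\|y\|=\sum_i|y_i|$. The inequalities $\ge$ and $>$ between vectors are meant to hold in every component. A square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. ``Almost all'' (a.a.) refers to Lebesgue measure.

\begin{definition}
A system of ordinary differential equations with bounded solutions is \emph{almost convergent} if the initial conditions whose solution fails to tend to an EP as $t\to\infty$ form a set of measure zero.
\end{definition}

Two textbook facts are used without proof.

i) If $F(x,p)$ is $C^1$, the problem $\dot x=F(x,p)$, $x(0)=0$, has a unique maximal solution, which exists for all $t\ge0$ if it stays bounded. The solution is $C^1$ in $(t,p)$, and its derivative in $p$ satisfies the linear equation obtained by differentiating the problem in $p$ \cite[Chs.\ II and V]{Hartman}.

ii) The Fubini--Tonelli theorem. In particular, a Borel subset of $\R^m$ has measure zero if it meets every line parallel to a fixed nonzero vector in a set of one-dimensional measure zero.

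\section{MNN Model}
\label{sect:model}

The model is that of \cite{DFPIT}. An ideal flux-controlled memristor with characteristic $\hat q$ carries the current $\hat q'(\varphi)v$, where $v$ is its voltage and the flux $\varphi$ satisfies $\dot\varphi=v$. The factor $\hat q'(\varphi)$ is its memductance.

There are $n$ neurons. Neuron $i$ has a capacitance $C_i>0$, constant conductances $G_i>0$ and $G_{ai}<0$, and a self-connection memristor $\hat q_i$. It receives a current through a memristor $\hat q_{ij}$ from each neuron $j$ in a set $\mathfrak C_i\subseteq\{1,\dots,n\}\setminus\{i\}$. For $i=1,\dots,n$ the equations are
\begin{equation}\label{MNN}
\begin{aligned}
C_i\dot v_i&=-(G_i+G_{ai})v_i-\hat q_i'(\varphi_i^{\rm s})v_i+\sum_{j\in\mathfrak C_i}\hat q_{ij}'(\varphi_{ij})v_j,\\
\dot\varphi_i^{\rm s}&=v_i,\\
\dot\varphi_{ij}&=v_j,\qquad j\in\mathfrak C_i.
\end{aligned}
\end{equation}
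The activations are the voltages $v_i$ and the weights are the memductances. The state is $(v,\varphi^{\rm s},\varphi)\in\R^n\times\R^n\times\R^{n_C}$, where $n_C=\sum_i|\mathfrak C_i|$, and its initial value is denoted by $(v_0,\varphi_0^{\rm s},\varphi_0)$. The EPs are exactly the states with $v=0$.

\begin{assumption}\label{assu:mem}
Each characteristic $\hat q_i$, $\hat q_{ij}$ belongs to $C^1(\R)$ and has a nonnegative derivative. The limits
\[
G_i^\pm=\lim_{r\to\pm\infty}\hat q_i'(r),\qquad
G_{ij}^\pm=\lim_{r\to\pm\infty}\hat q_{ij}'(r)
\]
exist and are finite.
\end{assumption}

Assumption 1 of \cite{DFPIT} requires in addition that $\hat q(0)=0$ and $0<G_{\rm off}\le\hat q'\le G_{\rm on}<\infty$ for each memristor.

\section{Almost Convergence of the Weight-Activation Dynamics}
\label{sect:main}

We state the results here and prove them in Sect.\ \ref{sect:proof}. The first is the boundedness property of \cite[Property\ 1]{DFPIT}, with the same dominance condition.

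\begin{property}\label{prope:bounded}
Let Assumption\ \ref{assu:mem} hold, together with
\begin{equation}\label{dom}
\min\{G_i^+,G_i^-\}>-(G_i+G_{ai})+\sum_{j\in\mathfrak C_i}\max\{G_{ij}^+,G_{ij}^-\},\qquad i=1,\dots,n.
\end{equation}
Then each initial condition determines a unique solution of \eqref{MNN}, which exists and is bounded on $[0,\infty)$.
\end{property}

\begin{proof}
See Sect.\ \ref{sect:bounded}.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption\ \ref{assu:mem} and condition \eqref{dom}, the MNN \eqref{MNN} is almost convergent in $\R^n\times\R^n\times\R^{n_C}$. Moreover, for every choice of the initial fluxes $(\varphi_0^{\rm s},\varphi_0)$ and a.a.\ $v_0\in\R^n$, the solution converges to an EP and $\int_0^\infty\|v(t)\|\,dt<\infty$.
\end{theorem}

\begin{proof}
See Sect.\ \ref{sect:proofth}.
\end{proof}

\begin{remark}
Theorem 1 of \cite{DFPIT} is the first assertion of Theorem\ \ref{th:main}, under the stronger assumption on the memristors recalled above and the further hypothesis that the interconnections are irreducible, i.e., that the graph with edges $j\to i$, $j\in\mathfrak C_i$, is strongly connected. Theorem\ \ref{th:main} therefore contains it. It also covers reducible MNNs satisfying \eqref{dom}, such as cascades of feedback layers.
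\end{remark}

\begin{remark}
The second assertion applies when the memristors are programmed to prescribed states before each run. The initial conditions then lie in a subset of the state space that has measure zero, about which almost convergence alone says nothing.
\end{remark}

\section{Proof of the Convergence Result}
\label{sect:proof}

There are four steps: 1) integrate the MNN equations once (Sect.\ \ref{sect:flux}); 2) confine the fluxes to a cube (Sect.\ \ref{sect:bounded}); 3) bound the solutions of a linear Metzler system by its response to a constant input (Sect.\ \ref{sect:linear}); 4) average that response over the initial voltages (Sect.\ \ref{sect:proofth}).

\subsection{Equation for the Incremental Fluxes}
\label{sect:flux}

As in \cite{CF16,DFPIT}, let $x(t)=\int_0^tv(\tau)\,d\tau$, so that
\begin{equation}\label{recover}
v=\dot x,\qquad \varphi_i^{\rm s}=\varphi_{i0}^{\rm s}+x_i,\qquad \varphi_{ij}=\varphi_{ij0}+x_j.
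\end{equation}
Define $f(x)=g(x)-g(0)$, where
\[
C_i\,g_i(x)=-(G_i+G_{ai})x_i-\hat q_i(\varphi_{i0}^{\rm s}+x_i)+\sum_{j\in\mathfrak C_i}\hat q_{ij}(\varphi_{ij0}+x_j).
\]
The map $f$ is $C^1$ jointly in $x$ and the initial fluxes, and it does not depend on $v_0$. Its Jacobian $Df(x)$ is Metzler, since $\hat q_{ij}'\ge0$. The first line of \eqref{MNN} reads
\begin{equation}\label{veq}
\dot v=Df(x)\,v.
\end{equation}
The right-hand side is the time derivative of $f(x)$, hence
\begin{equation}\label{flux}
\dot x=f(x)+v_0,\qquad x(0)=0.
\end{equation}
Conversely, a solution of \eqref{flux} is $C^2$ and gives a solution of \eqref{MNN} through \eqref{recover}. Thus \eqref{MNN} inherits existence, uniqueness and continuous dependence on the initial condition from \eqref{flux}.

\subsection{Proof of Property\ \ref{prope:bounded}}
\label{sect:bounded}

By l'H\^opital's rule and \eqref{dom},
\[
\lim_{r\to\pm\infty}\frac{C_if_i(r\one)}{r}=-(G_i+G_{ai})-G_i^\pm+\sum_{j\in\mathfrak C_i}G_{ij}^\pm<0.
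\]
Given the initial fluxes and $K>0$, we can therefore choose $R>0$ with $f(R\one)<-K\one$ and $f(-R\one)>K\one$. Let $\|v_0\|\le K$. Since $f_i$ is nondecreasing in $x_j$ for $j\ne i$, on the face $x_i=R$ of the cube $[-R,R]^n$ we have $\dot x_i\le f_i(R\one)+K<0$. Likewise $\dot x_i>0$ on the face $x_i=-R$. The solution starts at the center of the cube, so it cannot reach the boundary:
\begin{equation}\label{cube}
x(t)\in[-R,R]^n\qquad\text{for all } t\ge0,\text{ whenever }\|v_0\|\le K.
\end{equation}
By \eqref{recover} and \eqref{flux}, the fluxes and voltages are bounded as well. \qed

\subsection{An Estimate for Linear Metzler Systems}
\label{sect:linear}

In this subsection $A(t)$, $t\ge0$, is any continuous family of $n\times n$ Metzler matrices. The first lemma is the classical comparison principle in its strict form.

\begin{lemma}\label{lem:pos}
Let $t_0\ge0$. If $y$ is $C^1$, $y(t_0)\ge0$ and $\dot y>Ay$ on $[t_0,\infty)$, then $y(t)>0$ for all $t>t_0$.
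\end{lemma}

\begin{proof}
Whenever $y\ge0$ and $y_i=0$, we have $\dot y_i>\sum_{j\ne i}A_{ij}y_j\ge0$. Hence $y>0$ immediately after $t_0$. There is no first later time at which a component $y_i$ vanishes, because at such a time we would have $y\ge0$ and $\dot y_i\le0$.
\end{proof}

Let $w$ be the solution of
\begin{equation}\label{weq}
\dot w=A(t)w+\one,\qquad w(0)=0.
\end{equation}
By Lemma\ \ref{lem:pos}, $w(t)>0$ for $t>0$.

\begin{lemma}\label{lem:key}
If $\int_1^\infty t^{-2}\|w(t)\|\,dt<\infty$, then every solution of $\dot v=A(t)v$ satisfies $\int_0^\infty\|v(t)\|\,dt<\infty$.
\end{lemma}

\begin{proof}
Set
\[
W(t)=1+\|w(t)\|,\qquad
J=\int_1^\infty\frac{W(t)}{t^2}\,dt<\infty,\qquad
\rho(t)=\exp\Big(-\int_1^t\frac{d\tau}{W(\tau)}\Big).
\]
Since $w_i<W$ for each $i$,
\[
\frac{d}{dt}(\rho w)-A\,\rho w=\rho\Big(\one-\frac{w}{W}\Big)>0.
\]
As $w(1)>0$, there is $c>0$ with $cw(1)\pm v(1)\ge0$. Lemma\ \ref{lem:pos}, applied to $y=c\rho w\pm v$ with $t_0=1$, gives $|v_i|\le c\rho w_i$. Hence $\|v\|\le c\rho W$ on $[1,\infty)$.

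By the inequality of arithmetic and geometric means,
\[
\frac1{W(\tau)}+\frac{W(\tau)}{\tau^2}\ge\frac2\tau .
\]
Integrating over $[1,t]$ gives $-\log\rho(t)+J\ge2\log t$, i.e., $\rho(t)\le e^J/t^2$. Therefore
\[
\int_1^\infty\|v(t)\|\,dt\le c\,e^J\int_1^\infty\frac{W(t)}{t^2}\,dt=c\,Je^J<\infty. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem\ \ref{th:main}}
\label{sect:proofth}

Let $N$ be the set of initial conditions for which $\int_0^\infty\|v\|\,dt=\infty$. It is a Borel set, since this integral is the limit as $m\to\infty$ of the continuous functions $\int_0^m\|v\|\,dt$ of the initial condition.

Outside $N$ the solution converges to an EP. Indeed, $x(t)=\int_0^tv\,d\tau$ has a limit, hence so do the fluxes and $v=f(x)+v_0$. The limit of $v$ is zero because $v$ is integrable.

Now fix the initial fluxes and a vector $u\in\R^n$. Let $x(t,s)$ be the solution of \eqref{flux} with $v_0=u+s\one$, $s\in\R$. Differentiating \eqref{flux} in $s$ shows that $w=\partial x/\partial s$ solves \eqref{weq} with the Metzler matrix $A(t)=Df(x(t,s))$. In particular $w\ge0$. For any interval $[a,b]$, \eqref{cube} holds with the same $R$ for all $s\in[a,b]$, so
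\[
\int_a^b\|w(t,s)\|\,ds=\sum_{i=1}^n\big(x_i(t,b)-x_i(t,a)\big)\le2nR\qquad\text{for all }t\ge0.
\]
Dividing by $t^2$ and using Tonelli's theorem, we get
\[
\int_a^b\int_1^\infty\frac{\|w(t,s)\|}{t^2}\,dt\,ds\le2nR.
\]
Since $[a,b]$ is arbitrary, the inner integral is finite for a.a.\ $s\in\R$. For each such $s$, equation \eqref{veq} and Lemma\ \ref{lem:key} show that $(u+s\one,\varphi_0^{\rm s},\varphi_0)\notin N$.

Thus $N$ meets every line parallel to $(\one,0,0)$ in a set of one-dimensional measure zero. By Fubini's theorem, $N$ has measure zero in $\R^{2n+n_C}$, and each of its sections at fixed $(\varphi_0^{\rm s},\varphi_0)$ has measure zero in $\R^n$. This proves both assertions. \qed

\section{An Example}
\label{sect:example}

The exceptional set in Theorem\ \ref{th:main} need not be empty. Consider a ring of four neurons with $\mathfrak C_i=\{i+1\}$ (indices modulo 4), $C_i=1$, $G_i+G_{ai}=-1$ and $\hat q_{i,i+1}(r)=r$. Let $\hat q_i'$ be continuous with values in $[1,3]$, equal to $1$ on $[-2,2]$, and tending to $3$ at $\pm\infty$. Condition \eqref{dom} reads $3>1+1$.

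Take all initial fluxes equal to zero. As long as $x\in[-2,2]^4$, the activations obey $\dot v_i=v_{i+1}$. Hence
\[
v(t)=(\cos t,-\sin t,-\cos t,\sin t)^\top,\qquad
x(t)=(\sin t,\cos t-1,-\sin t,1-\cos t)^\top
\]
gives a nonconstant periodic solution. Along it $w(t)=(e^t-1)\one$, so the hypothesis of Lemma\ \ref{lem:key} fails. The average in Sect.\ \ref{sect:proofth} shows that bounded fluxes can be this sensitive to the shift $s$ only for a set of values of $s$ of measure zero.

\section{Discussion}
\label{sect:disc}

\begin{remark}
The proof in \cite{DFPIT} uses Hirsch's theorem \cite{Hir85}, according to which a.a.\ bounded solutions of a cooperative irreducible system approach the set of EPs. That theorem is built on the convergence criterion, the nonordering of limit sets and the limit set dichotomy (see \cite{Smith95}). The step based on Sard's lemma could be replaced by the sharper dichotomy of Smith and Thieme \cite{ST91}, as used by Enciso, Hirsch and Smith \cite[Th.\ 4]{EHS08}, but this relies on more of the same theory. Sontag \cite{Son26} recently explained the one-dimensional behavior of irreducible cooperative systems through Birkhoff's contraction of the projective metric. He also views the velocity as a solution of the variational equation, but his rigorous statements concern the alignment of tangent directions and not the convergence of solutions. Section\ \ref{sect:proof} uses no limit sets, no projective contraction and no information on the set of EPs.
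\end{remark}

\begin{remark}
The simplification is possible because $v_0$ enters \eqref{flux} as a constant input. Shifting $v_0$ moves the state across the invariant manifolds of \cite{DFPIT}. It produces the term $\one$ in \eqref{weq}, which supplies the strict inequalities that are otherwise drawn from irreducibility. Accordingly, we do not reprove Hirsch's theorem for a fixed vector field, nor the intermediate result on each individual manifold in \cite[Prop.\ 1]{DFPIT}. Neither is needed for the main theorem. For a fixed cooperative vector field that is reducible, almost convergence can in fact fail: in an example of Sontag and Wang \cite{SW06}, an open set of initial conditions gives bounded solutions that do not converge.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. Equation \eqref{flux} is the flux-charge description of \cite{CF16,DFPIT}, and the cube in Sect.\ \ref{sect:bounded} is a shortened form of the maximum-norm argument in \cite{DFPIT}. Lemma\ \ref{lem:pos} goes back to M\"uller and Kamke (see \cite{Smith95}). Applying Fubini's theorem along lines with a positive direction is Hirsch's device \cite{Hir85,EHS08}. Lemma\ \ref{lem:key} is related to Perron's principle that a bound on forced responses implies decay of the free ones \cite{Per30}, and its use of $w$ as a weight is in the spirit of the weighted maximum norms used for monotone systems \cite{Coo19}. Deducing a bound for a.a.\ values of a parameter from monotone dependence on it is the idea of Struwe's monotonicity trick \cite{Str88}. The contribution of this paper is the combination of Lemma\ \ref{lem:key} with the average in Sect.\ \ref{sect:proofth}. We are not aware of an earlier use of it to prove almost convergence.
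\end{remark}

\section{Conclusion}

For MNNs with nonnegative interconnections satisfying Assumption\ \ref{assu:mem} and the dominance condition \eqref{dom}, almost convergence of the weight-activation dynamics follows from one linear comparison and one exchange of integrals. The argument recovers the main theorem of \cite{DFPIT} in full, removes its irreducibility hypothesis, and applies to every initial state of the memristors. The sign of the interconnections is used in an essential way, so MNNs with arbitrary patterns of positive and negative interconnections remain outside its scope.

\end{document}
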